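# Feature Learning Can Cost Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that margin maximization can make a ReLU network exponentially less sample-efficient than its own initial kernel. The network has a convolutional layer, average pooling, a dense layer and a linear output, all trained by gradient flow from a standard initialization. On an explicit noiseless problem with $d$-dimensional patches, both the initial tangent kernel and the briefly trained network learn from $\mathrm{poly}(d)$ examples. Further training brings the network's balanced test error to nearly $1/2$, even with $2^{\Omega(d)}$ examples, and the failure persists over a stretch of the trajectory which grows without bound with the width. By contrast, two-layer networks lose at most a factor $\mathcal O(d)$ in the margin bound, and this dependence on $d$ is tight. The main tool is a lower bound on the gradient, obtained from the dual variables, which holds far outside the kernel regime.

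## 1 Introduction

A wide network trained with an exponentially-tailed loss passes through two regimes. At first it is close to a linear predictor over its neural tangent kernel (NTK) features (Jacot et al., 2018), and it generalizes whenever these features have a large margin (Ji & Telgarsky, 2020a). Later the weights grow, the features change, and a normalized margin increases (Lyu & Li, 2020). The second regime is usually credited with the advantage of networks over kernels. Can it also destroy what the first regime achieved, and how much data is needed to prevent this?

Ji et al. (2021) met this question when applying their fast margin maximizers to kernels taken from different epochs of training. With 128 training images, the final kernel was better or worse than the initial one depending on the random seed. They attributed this to overfitting on very little data, and asked whether feature learning can also fail in more realistic settings.

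It turns out that the failure does not require a small sample. Consider the convolutional network
$$f(x;\theta)=a^\top\sigma\Big(W\cdot\frac1P\sum_{p=1}^P\sigma(Ux_p)\Big),\tag{1.1}$$
where $x_1,\dots,x_P\in\mathbb R^d$ are the patches of $x$, and $\sigma$ is the ReLU.

**Contributions.** Our main result, Theorem 3.1, gives a distribution on which the initial kernel of (1.1) learns from $\mathrm{poly}(d)$ examples, as does the network early in training. For every sample size $n$ from this polynomial up to $2^{d/14}$, a network of width $\mathrm{poly}(n)$ later assigns the same label to almost every test point, while keeping zero training error. Refitting the last layer with maximum margin does not help.

The reason is that a random dense layer can measure the length of a vector in an exponentially large feature space, whereas a trained update of bounded Frobenius norm cannot. We prove that the update must come to dominate the random layer. The proof uses the dual variables and does not require identifying the limit of the dynamics.

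In the main construction one class has inverse-polynomial frequency. Section 4 obtains balanced classes with a twin version of the network. Section 5 shows that the dense layer is necessary for an exponential gap. We close with open problems in Section 6, and the appendices contain the remaining proofs.

### 1.1 Related Work

Many works separate networks from kernels in favor of networks (Wei et al., 2019; Daniely & Malach, 2020; Barzilai, 2026). Less is known in the other direction. Long (2021) and Ortiz-Jiménez et al. (2021) compare initial and learned features empirically, and Petrini et al. (2022) find worse polynomial rates for learned features on certain smooth targets.

The closest result is the *misgrokking* example of Lyu et al. (2024), in which a diagonal linear network loses its test accuracy on leaving the kernel regime. Its predictors are linear, so that failure disappears after $\mathcal O(d)$ examples. We know of no earlier superpolynomial gap in favor of a network's own initial kernel.

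Several ingredients come from prior work. Alternating sums of ReLUs around a regular polygon were used by Diakonikolas et al. (2020) for statistical query lower bounds. The smoothed margin and its monotonicity are due to Lyu & Li (2020) and Ji & Telgarsky (2020b). Their normalization uses the full parameter norm, which grows with the width, and Lemma 3.6 replaces it with a width-independent one. Telgarsky (2023) combined a kernel phase with margin monotonicity for two-layer networks, and the upper bound in Section 5 follows that strategy. The slow movement of the first layer under the standard parameterization is discussed by Yang & Hu (2021).

## 2 Notation

The parameters are $\theta=(a,W,U)\in\mathbb R^m\times\mathbb R^{m\times m}\times\mathbb R^{m\times d}$. At initialization their entries are independent centered Gaussians with variance equal to the inverse fan-in, namely $1/m$, $1/m$ and $1/d$. Unmarked norms are Euclidean or Frobenius, and $\mathcal O(\cdot)$ hides only absolute constants. Define
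$$\Lambda:=\sqrt{m/d},\qquad h(x):=\frac1{\Lambda P}\sum_p\sigma(Ux_p),$$
and let $h_0$ be the initial value of $h$. Patches have norm at most $1$, so
$$\|h_0(x)\|\le\|U_0\|_{\rm op}/\Lambda,\qquad\|h(x)-h_0(x)\|\le\|U-U_0\|/\Lambda.\tag{2.1}$$

The sample $(x^{(i)},y_i)_{i=1}^n$ is i.i.d. The risk is $\mathcal R(\theta):=\frac1n\sum_i\ell(\xi_i)$, where $\xi_i:=-y_if(x^{(i)};\theta)$ and $\ell(z)$ is either $e^z$ or $\ln(1+e^z)$. The *balanced error* of a predictor is the average of its test errors on the two classes.

Let $p_i:=-\xi_i/\Lambda$ and $\psi(\xi):=\ell^{-1}(\sum_i\ell(\xi_i))$. The *smoothed margin* is $M:=-\psi(\xi)/\Lambda$, and the *dual variable* is the probability vector $q\propto\nabla\psi(\xi)$. Up to a change of time, gradient flow on $\mathcal R$ is
$$\dot\theta=g=(g_a,g_W,g_U):=\sum_iq_i\nabla p_i.\tag{2.2}$$
For the exponential loss, this is the normalized flow $\dot\theta=-\nabla\mathcal R/(\Lambda\mathcal R)$.

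Here $\nabla p_i$ may be any convex combination of backpropagation gradients with values $\sigma'(0)\in[0,1]$, which covers Clarke subgradients. Absolutely continuous solutions exist and continue as long as they are bounded, and our results hold for all of them. The chain rule holds along them at almost every time, since an absolutely continuous function has zero derivative almost everywhere on its zero set.

We measure progress by path lengths, which do not depend on the choice of time:
$$L:=\int_0^t\|g\|,\qquad\alpha:=\|a_0\|+\int_0^t\|g_a\|,\qquad b:=\int_0^t\|g_W\|.$$
Thus $\|a\|\le\alpha$ and $\|W-W_0\|\le b$.

Both losses satisfy $\|\nabla\psi\|_1\ge1$. For the logistic loss this holds because $\ell'=1-e^{-\ell}$ is subadditive as a function of $\ell$. Together with homogeneity in each layer, this gives
$$\dot M\ge\|g\|^2,\qquad\langle g_a,a\rangle=\langle g_W,W\rangle=\langle g_U,U\rangle=\sum_iq_ip_i\ge\min_ip_i\ge M.\tag{2.3}$$
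Moreover $\psi(\xi)\le n(1+\|\xi\|_\infty)$, so
$$M\ge-n\big(1/\Lambda+\max_i|p_i|\big).\tag{2.4}$$

We use the following standard margin bound (Koltchinskii & Panchenko, 2002).

**Lemma 2.1.** *Fix $r\in(0,1]$ and a class $\mathcal F$, independent of the sample, with Rademacher complexity $\mathcal O(1/\sqrt n)$. With probability $0.99$, every $\hat f\in\mathcal F$ with $\min_iy_i\hat f(x^{(i)})\ge r$ satisfies*
$$\Pr[y\hat f(x)\le r/2]=\mathcal O\big(1/(r\sqrt n)\big).$$

For fixed features $z(x)$ of norm $\mathcal O(1)$, the lemma applies to linear predictors of norm at most $1$. It also applies to the functions $v^\top\sigma(Vz(x))$ with $\|v\|,\|V\|\le1$ (Neyshabur et al., 2015), and, by subadditivity of Rademacher complexity, to their averages over patches.

## 3 Analysis of the Convolutional Network

Fix an even $K\ge2$, and let $P:=2K$. Draw a uniformly random orthonormal pair $(u,u')$ in $\mathbb R^d$, and set
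$$v_p:=\cos(\pi p/K)\,u+\sin(\pi p/K)\,u',\qquad x^+:=(v_p)_{p=1}^{2K},\qquad x^-:=(v_{2p})_{p=1}^{2K}.$$
An example is $(x^-,-1)$ with probability $\omega$, and $(x^+,+1)$ otherwise. The task is therefore to tell a regular $2K$-gon from a regular $K$-gon traversed twice.

**Theorem 3.1.** *There is an absolute constant $C$, and for every even $K\ge2$ a frequency $\omega\ge K^{-C}$, such that the following holds. Suppose*
$$K^C\le n\le(d/K)^{K/7},\qquad m\ge dn^8.$$
*Then with probability at least $0.9$ over the sample and the initialization:*

1. *The maximum-margin predictor over the initial NTK features $\nabla f(x;\theta_0)$ has balanced error at most $n^{-1/3}$.*
2. *At some time with $L\le1$, the network has balanced error at most $n^{-1/3}$.*
3. *The flow attains every length $L\in[n,\Lambda/n^3]$. Throughout this interval the network has zero training error, yet it predicts $+1$ on at least $99\%$ of each class. The same holds for the maximum-margin predictor over the learned features $\sigma(Wh(x))$.*

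With $K=d/2$, the initial kernel needs $\mathrm{poly}(d)$ examples, while the trained network fails with $2^{d/14}$. With $K$ constant, the class frequencies and the kernel's sample complexity are constant, while the network fails with order $d^{K/7}$ examples. The width must grow with $n$ in any such result, since a network of fixed size has finite VC dimension. The upper end of the interval in part 3 tends to infinity with the width.

The rest of this section proves the theorem. Section 3.1 explains why the initial kernel succeeds. Section 3.2 uses the dual variables to bound the gradient of $W$ from below. Section 3.3 turns this into a margin bound and deduces the failure.

### 3.1 Motivation from the Initial Kernel

For $w\sim\mathcal N(0,I_d)$, let $\phi_x(w):=\frac1P\sum_p\sigma(\langle w,x_p\rangle)$. The coordinates of $\sqrt m\,h_0(x)$ are independent copies of $\phi_x(w)$. Define $e:=\phi_{x^-}-\phi_{x^+}$. Inner products of such functions are taken in Gaussian $L^2$.

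**Lemma 3.2.** *The numbers $\|\phi_{x^+}\|$ and $\lambda:=\|e\|^2$ depend only on $K$, and*
$$\langle\phi_{x^\pm},1\rangle=\mu:=\frac1{\sqrt{2\pi}},\qquad\langle\phi_{x^+},e\rangle=0,\qquad\frac1{3K^4}\le\lambda\le\frac12.$$
*If $x'$ (of either class) and $e'$ come from an independent orthonormal pair, then $\mathbb E\langle e,\phi_{x'}\rangle^2$ and $\mathbb E\langle e,e'\rangle^2$ are at most $(K/d)^K$.*

*Proof.* Every patch is a unit vector, which gives the mean $\mu$ and the bound $\|\phi_x\|^2\le1/2$.

Let $(r,\vartheta)$ be the polar coordinates of $(\langle w,u\rangle,\langle w,u'\rangle)$, and expand $\sigma(\cos\vartheta)=\sum_{l\ge0}c_l\cos l\vartheta$. Averaging over the polygons gives
$$\phi_{x^+}=r\sum_{l/K\text{ even}}c_l\cos l\vartheta,\qquad e=r\sum_{l/K\text{ odd}}c_l\cos l\vartheta.$$
These functions are orthogonal, and their norms depend only on $K$. Since $K$ is even, $|c_K|=2/(\pi(K^2-1))$, so $\lambda\ge c_K^2\ge1/(3K^4)$. Also $\lambda\le\|\phi_{x^-}\|^2\le1/2$.

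For unit vectors $v,v'$, the Hermite expansion gives
$$\mathbb E\,\sigma(\langle w,v\rangle)\sigma(\langle w,v'\rangle)=\sum_j\beta_j\langle v,v'\rangle^j,\qquad\beta_j\ge0,\quad\sum_j\beta_j=\tfrac12.$$
Now $e=\frac1P\sum_p(-1)^p\sigma(\langle w,v_p\rangle)$. The alternating sum annihilates trigonometric polynomials of degree below $K$, so the terms with $j<K$ cancel, and
$$\big|\big\langle e,\sigma(\langle\cdot,v'\rangle)\big\rangle\big|\le\frac1P\sum_p|\langle v_p,v'\rangle|^K.$$
If $v'$ is independent and uniform, then $\mathbb E\langle v_p,v'\rangle^{2K}\le(2K-1)!!/d^K\le(K/d)^K$. Both $\phi_{x'}$ and $e'$ are signed averages of such ReLUs, so Jensen's inequality finishes the proof. ∎

The label is thus visible in the *length* of the pooled features, because $\|\phi_{x^-}\|^2=\|\phi_{x^+}\|^2+\lambda$. A random ReLU layer measures this length through its average activation. However, the *direction* of $e$ is nearly orthogonal to the features of all other examples.

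We now fix the parameters
$$\gamma:=\frac\lambda{40},\quad\rho:=c\gamma^6,\quad F_*:=\frac{\gamma\rho}{12},\quad\kappa:=\frac{c'\lambda F_*^2}{\sqrt{\omega n}},\quad\omega:=c''\lambda^2F_*^4.$$
The small absolute constants $c,c',c''$ are chosen in this order, and $C$ is chosen last. In particular, $n$ exceeds any fixed power of $K$ that the proof requires, and $n^{-3/5}\le\kappa\le F_*/4$.

Let $N$ be the set of negative training examples. For $i\in N$, let $e_i:=h_0(x^-)-h_0(x^+)$, computed from the orthonormal pair of example $i$. Let $\Sigma$ be the second moment matrix of this vector over a fresh pair, and let $\bar h:=(1,\dots,1)/\sqrt m$. The next two lemmas are proved in Appendix A.

**Lemma 3.3.** *With probability $0.95$, the following hold.*

*(a) $\|U_0\|_{\rm op}\le2\Lambda$, $\|W_0\|_{\rm op}\le3$, $\frac12\le\|a_0\|\le2$, and $\|a_0\|_4\le2m^{-1/4}$. Also $|N|\le2\omega n$, and some training example is positive.*

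*(b) For $i,i'\in N$ and all $j$, the numbers $\langle e_i,h_0(x^{(j)})\rangle$, $\langle e_i,e_{i'}\rangle$ and $\langle\bar h,h_0(x^{(j)})\rangle$ are within $n^{-2}$ of $\lambda\mathbb 1[i=j]$, $\lambda\mathbb 1[i=i']$ and $\mu$ respectively. Moreover $\|\Sigma\|_{\rm op}\le n^{-2}$.*

*(c) Some unit vector $\bar a$ satisfies $y_i\bar a^\top\sigma(W_0h_0(x^{(i)}))\ge\gamma$ for all $i$.*

*(d) Call $x$ regular if $|f(x;\theta_0)|\le\Lambda/n^3$ and at most $5\rho^{2/3}m$ coordinates of $W_0h_0(x)$ have magnitude at most $\rho^{2/3}/\sqrt m$. All training inputs are regular, and a test input is regular with probability at least $1-1/n$.*

We work on this event from now on.

**Lemma 3.4.** *The flow reaches $L=\rho$ at a time $t_1\le1$, and $M(t_1)\ge\gamma\rho/4$. Outside a further event of probability $0.02$, parts 1 and 2 of Theorem 3.1 hold, the latter at time $t_1$.*

### 3.2 A Gradient Bound from the Dual

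Write $h_j:=h(x^{(j)})$. The gradient of the dense layer is
$$g_W=\sum_jq_jy_j\delta_jh_j^\top,\qquad\delta_j=a\odot s_j,\quad s_j\in[0,1]^m,$$
where $s_j$ is the activation pattern and $\odot$ is the coordinate-wise product. Define
$$F:=M/\alpha,\qquad G:=\|g_W\|/\alpha.$$

By (2.3), $M\le\langle g_W,W-W_0\rangle+\langle g_W,W_0\rangle$. Applying Cauchy–Schwarz to the second term would cost $\|W_0\|\approx\sqrt m$. The next lemma replaces the width by the number of negative examples, whatever the dual variable and the activation patterns may be.

**Lemma 3.5.** *If $L\le\Lambda/n^3$ and $G<\kappa$, then $F\le\kappa b+F_*/2$.*

*Proof.* By (2.1), the estimates of Lemma 3.3(b) hold for $h_j$ with error $2n^{-2}$, and $\|h_j\|=\mathcal O(1)$. Define
$$S:=\sum_jq_j\|\delta_j\|,\qquad S_-:=\sum_{i\in N}q_i\|\delta_i\|.$$

First, the direction $e_i$ isolates the contribution of example $i\in N$:
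$$\|g_We_i+\lambda q_i\delta_i\|\le2\alpha/n^2.$$
The Gram matrix of $(e_i)_{i\in N}$ has operator norm at most $\lambda+1/n\le1$. Hence $\sum_{i\in N}\|g_We_i\|\le\sqrt{|N|}\,\|g_W\|$, and summing over $N$ gives
$$\lambda S_-/\alpha\le\sqrt{2\omega n}\,G+2/n.\tag{3.1}$$

Second, positive examples cannot cancel one another in the direction $\bar h$. Indeed $\langle h_j,\bar h\rangle\in[\frac13,\frac12]$ and $\|\delta_j\|^2\le\langle a,\delta_j\rangle\le\alpha\|\delta_j\|$, so
$$\alpha^2G\ge\langle a,g_W\bar h\rangle\ge\frac13\sum_{j\notin N}q_j\|\delta_j\|^2-\frac12\alpha S_-.$$
Since also $\sum_{i\in N}q_i\|\delta_i\|^2\le\alpha S_-$, Jensen's inequality and (3.1) yield
$$\Big(\frac S\alpha\Big)^2\le3\Big(G+\frac{S_-}\alpha\Big)=\mathcal O\Big(\frac{\sqrt{\omega n}\,\kappa+1/n}{\lambda}\Big)=\mathcal O(c'F_*^2).$$

Finally, $\langle g_W,W_0\rangle=\sum_jq_jy_j\delta_j^\top W_0h_j=\mathcal O(S)$. Thus $F\le bG+\mathcal O(S/\alpha)\le\kappa b+F_*/2$ when $c'$ is small enough. ∎

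### 3.3 Margin Analysis

**Lemma 3.6.** *From time $t_1$ on, as long as $L\le\Lambda/n^3$, the quantity $F-\kappa b$ is nondecreasing and at least $3F_*/4$. If moreover $L\ge n$, then $\kappa b=\Omega(n^{1/10})$.*

*Proof.* When $M>0$, (2.3) gives $\|g_a\|\ge F$, and therefore
$$\dot F\ge\frac{\|g_a\|^2+\|g_W\|^2-F\|g_a\|}{\alpha}\ge\frac{\|g_W\|^2}\alpha=G\dot b.$$
At time $t_1$ we have $\alpha\le3$ and $b\le1$, so $F-\kappa b\ge3F_*/4$ by Lemma 3.4. Whenever $F-\kappa b>F_*/2$, Lemma 3.5 gives $G\ge\kappa$, so $F-\kappa b$ has nonnegative derivative. The first claim follows by continuity, and $\dot b=\alpha G\ge\kappa\alpha$ throughout.

Next we show that the other layers cannot account for the whole path length. Since $\dot\alpha\le\max_j\|Wh_j\|=\mathcal O(1+b)$, we have $\alpha\dot\alpha=\mathcal O((1+b)\dot b/\kappa)$. Integrating gives $\alpha=\mathcal O((1+b)/\sqrt\kappa)$. Moreover,
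$$\|g_U\|=\mathcal O\big(\alpha(1+b)/\Lambda\big)=\mathcal O(\alpha/n^3)\le\dot b.$$
Consequently $L\le\rho+\alpha+2b=\mathcal O((1+b)/\sqrt\kappa)$. For $L\ge n$, this gives $\kappa(1+b)=\Omega(\kappa^{3/2}n)=\Omega(n^{1/10})$. ∎

*Proof of Theorem 3.1.* Parts 1 and 2 are given by Lemma 3.4. After time $t_1$ the speed is at least $\|g_a\|\ge3F_*/4$, so the flow reaches $L=\Lambda/n^3$.

Fix any time with $n\le L\le\Lambda/n^3$. Let $v$ be either $a/\|a\|$ or the unit maximum-margin predictor over the features $\sigma(Wh(x))$. By (2.3) and Lemma 3.6,
$$y_iv^\top\sigma(Wh_i)\ge F\ge\kappa b\qquad\text{for all }i,$$
so the training error is zero. Define
$$\hat f(x):=v^\top\sigma(Vh_0(x)),\qquad V:=(W-W_0)/b,\quad\|V\|\le1.$$
The random layer is now negligible. By Lemma 3.6, every input $x$ satisfies
$$\Big|\frac{v^\top\sigma(Wh(x))}b-\hat f(x)\Big|\le\frac{\|W_0h(x)\|}b+\|h(x)-h_0(x)\|\le\frac\kappa{10}.\tag{3.2}$$

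*Fresh positive examples.* The function $\hat f$ has training margin at least $0.9\kappa$, and it lies in a class covered by Lemma 2.1 which does not depend on the time. Since $1/(\kappa\sqrt n)=\sqrt{c''}/c'$, a small enough $c''$ gives
$$\Pr\big[\hat f(x^+)\le0.45\kappa\big]\le0.005.\tag{3.3}$$

*Fresh negative examples.* Generate $x^+$ and $x^-$ from the same fresh orthonormal pair. Then
$$\mathbb E\big(\hat f(x^-)-\hat f(x^+)\big)^2\le\operatorname{tr}(V\Sigma V^\top)\le n^{-2}.$$
The difference therefore exceeds $\kappa/4$ in magnitude with probability at most $16/(\kappa n)^2\le0.005$.

With probability $0.99$, both $\hat f(x^+)$ and $\hat f(x^-)$ thus exceed $0.2\kappa$. By (3.2), both inputs are then labeled $+1$. The excluded events over the sample and the initialization have total probability at most $0.08$. ∎

The proof also gives $\dot\alpha+\dot b\ge\kappa(\alpha+b)$, with $\kappa=\Theta(1/\sqrt n)$. The normalized flow (2.2) therefore enters the failing regime by time $\mathcal O(\sqrt n\ln n)$.

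## 4 Balanced Classes

The small frequency $\omega$ was used only for (3.3). It can be avoided with a twin network, which compares two images $x$ and $\tilde x$ through a shared first layer:
$$f(x,\tilde x;\theta)=a^\top\sigma\Big(W\cdot\frac1P\sum_p\big(\sigma(Ux_p)-\sigma(U\tilde x_p)\big)\Big).$$

Use patches in $\mathbb R^{d+1}$, with the polygons in the first $d$ coordinates, and let $z$ be the last basis vector. Draw $y$ uniformly from $\{\pm1\}$ and let
$$x:=2\,(x^y,z,\dots,z),\qquad\tilde x:=2\,(x^+,0,\dots,0),$$
each with $P=4K$ patches. The label says whether the two images contain the same polygon.

**Theorem 4.1.** *For this network and distribution, Theorem 3.1 holds with $\omega=1/2$, $m\ge(d+1)n^8$ and $\Lambda=\sqrt{m/(d+1)}$. In particular, the ordinary test error rises from at most $n^{-1/3}$ to at least $0.49$.*

*Proof.* The pooled feature function is now $\sigma(\langle w,z\rangle)$ for a positive example and $\sigma(\langle w,z\rangle)+e$ for a negative one. The function $e$ has mean zero and is independent of $\langle w,z\rangle$. Hence every conclusion of Lemma 3.2 still holds, and the feature functions have norm at most $1$. The bounds (2.1) hold with an extra factor $3$.

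Lemmas 3.3–3.6 use only these properties and bounded fourth moments. They therefore hold with $\omega=1/2$, for which still $\kappa\ge n^{-3/5}$. All positive examples have the same $h_0$, and one of them is in the sample. Thus $\hat f\ge0.9\kappa$ on the entire positive class, which replaces (3.3). The rest of the proof is unchanged. ∎

## 5 Two-Layer Networks

Now remove the dense layer, so that $f(x;\theta)=\frac1P\sum_pa^\top\sigma(Ux_p)$, with the same initialization. The case $P=1$ is the usual two-layer network. The following is proved in Appendix B.

**Theorem 5.1.** *There is an absolute constant $C$ such that each of the following holds with probability $0.9$.*

1. *Fix any distribution with patches of norm at most $1$, any $\gamma\in(0,1]$, and $m\ge Cdn^3/\gamma^2$. If the features $\nabla f(x;\theta_0)/\Lambda$ separate the sample with margin $\gamma$, then the network has test error $\mathcal O\big(\sqrt{d/(\gamma^2n)}\big)$ at all times with $L\ge1$.*
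2. *For $d\ge2$ there is a balanced distribution with $P=1$ such that, for $n\ge C$ and $m\ge Cdn^3$, the condition in part 1 holds with a constant $\gamma$. The initial kernel has test error $\mathcal O(1/\sqrt n)$, whereas the network has test error at least $1/2-\mathcal O(n/d)$ at all sufficiently large times.*

At constant kernel margin, order $d$ examples are thus necessary and sufficient to protect a wide two-layer network from further training. Theorem 3.1 shows that with one more layer, no polynomial in $d$ and $1/\gamma$ suffices.

## 6 Concluding Remarks and Open Problems

We showed that margin maximization can erase a solution found in the kernel regime even when the sample is exponentially large, and that two-layer networks are safe from a gap of this size.

At a fixed finite width, Theorem 3.1 says nothing beyond $L=\Lambda/n^3$, after which our estimates no longer control the first layer. If that layer is frozen, the same proof gives failure at all later times. Does the fully trained network eventually recover?

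Second, the learned kernel in part 3 is that of the last hidden layer. The full tangent kernel, used in the experiments of Ji et al. (2021), also contains activation patterns, which are discontinuous and may retain information that the network no longer uses. We do not know whether it fails as well.

Finally, the polynomial exponents here are large and the data is synthetic. The proof suggests looking for the same failure on natural tasks with a rare class, or on tasks which ask whether two inputs are the same.

## A Omitted Proofs from Section 3

*Proof of Lemma 3.3.* We show that each part fails with probability $\mathcal O(1/n)$.

(a) A standard Gaussian $m\times k$ matrix has operator norm at most $\sqrt m+\sqrt k+s$, except with probability $e^{-s^2/2}$. This gives the bounds on $U_0$ and $W_0$. The bounds on $a_0$ follow from Chebyshev's inequality, and the class counts from Chernoff's bound.

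(b) Given the data, each listed inner product is an average of $m$ independent terms with variance $\mathcal O(1)$. Its mean is the corresponding inner product in Gaussian $L^2$. By Lemma 3.2, its mean squared distance from the stated value is at most
$$(K/d)^K+\mathcal O(1/m)=\mathcal O(n^{-7}).$$
Apply Markov's inequality and a union bound over the $\mathcal O(n^2)$ products. The same argument puts each $\|h_0(x^{(j)})\|^2$ within $n^{-2}$ of $\|\phi_{x^{(j)}}\|^2$.

Finally, $\|\Sigma\|^2$ is the mean squared inner product of the difference vectors from two independent pairs. Its expectation is therefore $\mathcal O(n^{-7})$, and Markov's inequality gives $\|\Sigma\|_{\rm op}\le n^{-2}$.

(c) Let $\nu:=\|\phi_{x^+}\|+\|\phi_{x^-}\|\le2$ and $a':=\nu W_0\bar h-\bar h$. Then $\|a'\|^2$ concentrates around $\nu^2+1$, so $\|a'\|\le3$. Given $U_0$, the quantity $a'^\top\sigma(W_0h_0(x))$ is an average of $m$ independent terms with variance $\mathcal O(1)$. By Gaussian integration by parts, its mean is
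$$\frac\nu2\langle\bar h,h_0(x)\rangle-\mu\|h_0(x)\|.$$
By (b) and Chebyshev's inequality, its value at each training input is within $\mathcal O(n^{-2})$ of
$$\mu\Big(\frac\nu2-\|\phi_{x^{(i)}}\|\Big)=y_i\frac{\mu\lambda}{2\nu}.$$
Since $\mu\lambda/(2\nu)>0.09\lambda$, the vector $\bar a:=a'/\|a'\|$ has margin at least $\lambda/40$.

(d) Fix $x$. We have $\mathbb E(f(x;\theta_0)/\Lambda)^2=\mathcal O(1/m)$, so the first condition fails with probability $\mathcal O(n^{-2})$.

Except with probability $\mathcal O(1/m)$, we have $\|h_0(x)\|\ge\langle\bar h,h_0(x)\rangle\ge1/3$. In that case each coordinate of $W_0h_0(x)$ independently has magnitude at most $\rho^{2/3}/\sqrt m$ with probability at most $2.4\rho^{2/3}$. By Chebyshev's inequality, the second condition also fails with probability $\mathcal O(n^{-2})$. A union bound handles the sample, and Markov's inequality handles the test distribution. ∎

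*Proof of Lemma 3.4.* While $L\le\rho$, each vector $\sigma(Wh_i)$ is within $\mathcal O(\rho)\le\gamma/2$ of its initial value. Lemma 3.3(c) then gives
$$\|g\|\ge\langle g_a,\bar a\rangle\ge\gamma/2.$$
Hence $t_1\le2\rho/\gamma\le1$. By (2.3), (2.4) and regularity,
$$M(t_1)\ge\gamma\rho/2-2/n^2\ge\gamma\rho/4.$$

The features $\nabla f(x;\theta_0)/\Lambda$ have norm $\mathcal O(1)$, and they separate the sample with margin at least $\gamma$. By Lemma 2.1, their maximum-margin predictor has test error $\mathcal O(1/(\gamma\sqrt n))$.

Now consider the network at time $t_1$ and a regular input $x$. Let $z:=W_0h_0(x)$ and $\zeta:=(W-W_0)h_0(x)$, so that $\|\zeta\|=\mathcal O(\rho)$. Define
$$f_{\rm lin}(x):=(a-a_0)^\top\sigma(z)+a_0^\top\big(\sigma'(z)\odot\zeta\big).$$
This is a linear predictor of norm at most $\rho$ over fixed features of norm $\mathcal O(1)$. With $r:=\sigma(z+\zeta)-\sigma(z)-\sigma'(z)\odot\zeta$, we have
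$$\big|f(x;\theta)/\Lambda-f_{\rm lin}(x)\big|\le n^{-3}+\mathcal O(\rho/\Lambda)+\mathcal O(\rho^2)+|a_0^\top r|.$$
The first three terms bound, respectively, the initial output, the change in $h$, and $(a-a_0)^\top(\sigma(z+\zeta)-\sigma(z))$.

The vector $r$ satisfies $|r_k|\le|\zeta_k|$ and is supported on $J:=\{k:|z_k|\le|\zeta_k|\}$. Each $k\in J$ has either $|z_k|\le\rho^{2/3}/\sqrt m$ or $|\zeta_k|>\rho^{2/3}/\sqrt m$, so $|J|=\mathcal O(\rho^{2/3}m)$. By Hölder's inequality,
$$|a_0^\top r|\le\|a_0\|_4\,|J|^{1/4}\,\|\zeta\|=\mathcal O(\rho^{7/6}).$$
For small $c$, the total linearization error is thus at most $\gamma\rho/16$.

It follows that $f_{\rm lin}/\rho$ has training margin at least $3\gamma/16$. By Lemma 2.1, $yf_{\rm lin}(x)>3\gamma\rho/32$ except with probability $\mathcal O(1/(\gamma\sqrt n))$. The network is correct on every regular input satisfying this inequality.

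Both predictors therefore have balanced error $\mathcal O(1/(\omega\gamma\sqrt n))$, which is at most $n^{-1/3}$ when $C$ is large. ∎

## B Omitted Proofs from Section 5

*Proof of Theorem 5.1.* With probability $0.98$,
$$\|U_0\|_{\rm op}\le2\Lambda,\qquad\|a_0\|\le2,\qquad\max_i|p_i(0)|=\mathcal O(\sqrt{n/m}).$$
Then (2.4) gives $M(0)\ge-\gamma/4$. While $L\le1$, each $\nabla p_i$ is within $\mathcal O(1/\Lambda)\le\gamma/2$ of its initial value, by (2.1) and the bound $\|\nabla_Up_i\|\le\|a\|/\Lambda$. Thus $\|g\|\ge\gamma/2$, and $M\ge\gamma/4$ when $L=1$.

Suppose $B\ge1$ satisfies $\langle g_U,U_0\rangle\le B\|g_U\|$ at all times, and let $\beta:=B+\int_0^t\|g_U\|$. By (2.3), $\|g_a\|\ge M/\alpha$ and $\|g_U\|\ge M/\beta$. Hence, once $L\ge1$,
$$\frac{\dot M}M\ge\frac{\dot\alpha}\alpha+\frac{\dot\beta}\beta,\qquad\text{and therefore}\qquad M=\Omega\Big(\frac{\gamma\alpha\beta}B\Big).\tag{B.1}$$

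For part 1, take $B:=2\sqrt m\ge\|U_0\|$. Then
$$\min_iy_if(x^{(i)};\theta)\ge\Lambda M=\Omega\big(\gamma\|a\|\|U\|/\sqrt d\big),$$
and Lemma 2.1 applies to $f/(\|a\|\|U\|)$.

For part 2, let $z$ be the first basis vector, and let $\zeta$ be a uniform unit vector orthogonal to $z$. The two equally likely classes are
$$x^+:=z/\sqrt2,\qquad x^-:=(z+\zeta)/\sqrt2.$$
The vector $a':=U_0z/\Lambda-\bar h$ has norm $\mathcal O(1)$. The mean of $a'^\top h_0(x)$ is $\langle z,x\rangle/2-\mu\|x\|$, which exceeds $0.07$ at $x^+$ and is below $-0.04$ at $x^-$. Chebyshev's inequality and a union bound give a constant margin on the sample, and Lemma 2.1 gives the error of the initial kernel.

Here $g_U$ has rank at most $n$, so we may take $B:=2\Lambda\sqrt n$. With probability $0.99$ the sample contains $x^+$, and then (B.1) gives $f(x^+;\theta)=\Omega(\alpha\beta/\sqrt n)$. On the other hand,
$$|f(x^-;\theta)-f(x^+;\theta)|\le\alpha\big(2\Lambda+\|(U-U_0)\zeta\|\big),\qquad\mathbb E_\zeta\|(U-U_0)\zeta\|^2\le\frac{\beta^2}{d-1}.$$
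Once $\beta$ exceeds a large constant times $\Lambda\sqrt n$, Markov's inequality gives $f(x^-;\theta)>0$ except with probability $\mathcal O(n/d)$.

It remains to check that $\beta\to\infty$. We have $\dot\alpha\le\beta/\Lambda$ and $\dot\beta\le\alpha/\Lambda$, so the flow (2.2) exists for all time. By (B.1), $\dot\beta\ge M/\beta=\Omega(\alpha/B)$, which is bounded away from zero. ∎
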